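# Moments of Causal Effects under a Change of Outcome Scale

Claude

*Autonomous unpublished manuscript*

## Abstract

The variance, skewness, kurtosis, and correlation of causal effects describe how responses to treatment differ across subjects. They are identified under assumptions that are unaffected by an increasing transformation of the outcome, but their values depend on that transformation. We determine how far this dependence goes. For two rank-invariant arms, we characterize the closure of the set of effect distributions obtainable by rescaling: the only constraints come from the probabilities of benefit and harm. For three arms with bounded outcomes, we prove that rescaling produces every nonzero covariance matrix of causal effects if and only if the arms are rank invariant, strictly ordered, and take at least three values each. For any number of such arms, the heterogeneity of a contrast can always be removed if and only if the contrast compares one arm with a weighted average of the others. Scale-free restrictions on the covariance matrix of ordered arms therefore first appear with four arms. We illustrate the results on a cholesterol trial.

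## 1 Introduction

The *scale* of an outcome is often a convention. A concentration may be replaced by its logarithm, and a test score by a percentile. For the average causal effect (ACE), the consequences are well understood. The ACE is nonnegative on every increasing scale exactly when the treated outcome stochastically dominates the untreated outcome; see, e.g., Bond and Lang (2019).

Causal inference has since moved to summaries beyond the average. Extending the analysis of the variance by Heckman et al. (1997), Kawakami and Tian (2025) identified all moments and product moments of causal effects under exogeneity and monotonicity. In a three-arm cholesterol trial, their estimates suggested a positively skewed effect and a negative correlation between two successive effects. Later work gave bounds from marginal moments (Hashimoto et al., 2026) and treated ratio effects as well as differences (Kawakami and Tian, 2026). These results take the outcome scale as given.

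The identifying assumptions, however, hold for $h(Y)$ whenever they hold for $Y$ and $h$ is strictly increasing. We therefore ask:

> (**Question 1**). *What do the moments of a causal effect say that is true on every scale?*

The closest earlier result is Reuter's theorem, reported by Cox (1984) and proved by Ding et al. (2016, Theorem 1). It states that two continuous, strictly increasing distribution functions that never meet become translates of one another on a suitable scale. Under rank invariance, the variance of one causal effect can then be reduced to zero. Theorem 1 describes the closure of all attainable effect distributions, whether or not the distribution functions cross.

Product moments involve three or more arms, all transformed by the same function. This leads to our main question:

> (**Question 2**). *What does the covariance matrix of causal effects say that is true on every scale?*

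Reuter's theorem does not extend directly, because three distribution functions usually cannot be made parallel. The obstructions are studied in measurement theory (Luce and Tukey, 1964; Scott, 1964; Levine, 1970). One might expect them to restrict the correlation or the variance ratio of two effects.

They do not. Theorem 2 shows that three rank-invariant, strictly ordered arms yield *every* nonzero covariance matrix exactly, and that this property characterizes such arms. Theorem 3 shows that it fails with four arms, and classifies the contrasts to which Reuter's theorem extends. To our knowledge, all three theorems are new. Proofs are in Appendix A.

## 2 Notations and Backgrounds

The treatment takes values in $\{0,\dots,R\}$, which we call arms, and $Y_x$ is the potential outcome in arm $x$. We write $\mathbb I$ for an indicator and $y_+=\max\{y,0\}$.

**Scales.** A *scale* is a continuous, strictly increasing function $h:\mathbb R\to\mathbb R$. For bounded outcomes it suffices to define $h$ on a compact interval containing them and to extend it with slope one. Scales are closed under addition and under multiplication by positive constants.

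**Rank invariance.** We use a strict and continuous version of the monotonicity assumption of Kawakami and Tian (2025).

**Assumption 1** (Rank invariance). *There are a random variable $U$ with values in an interval $\Omega_U$ and continuous, strictly increasing functions $q_x:\Omega_U\to\mathbb R$ such that $Y_x=q_x(U)$ almost surely for every $x$.*

Together with exogeneity, that is, independence of each $Y_x$ from the treatment, this identifies the joint distribution of the potential outcomes. Section 4 uses one further condition.

**Assumption 2** (Ordered arms). *Assumption 1 holds with $\Omega_U=[0,1]$, and $q_x(u)\ne q_{x'}(u)$ for all $u\in[0,1]$ and $x\neq x'$.*

By continuity, all subjects then rank the arms in the same order, as Kawakami and Tian (2025) assume in their application. No differentiability is required, and the distribution of $U$ is arbitrary. Assumption 2 covers samples of equal size with strictly ordered order statistics and no ties within arms, by linear interpolation. If continuous, strictly increasing quantile functions are ordered only on $(0,1)$, it holds for the subjects whose ranks lie in $[\varepsilon,1-\varepsilon]$.

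## 3 Moments of Rescaled Causal Effects

This section answers (**Question 1**) for two arms.

### 3.1 Definition of the rescaled moments

**Definition 1** (Rescaled causal effect). *The causal effect on scale $h$ is*
$$\Delta_{ij}(h)=h(Y_i)-h(Y_j).$$
*We write $\mu^{(m)}(h)$ and $\overline\mu^{(m)}(h)$ for the $m$-th moment and the $m$-th central moment of $\Delta_{10}(h)$.*

When the moment exists, the decomposition of Kawakami and Tian (2025, Lemma 1) becomes
$$
\mu^{(m)}(h)=\int_{\mathbb R^m}\Big\{\mathbb P(Y_0<y_k\le Y_1\ \forall k)+(-1)^m\,\mathbb P(Y_1<y_k\le Y_0\ \forall k)\Big\}\,dh(y_1)\cdots dh(y_m).
$$
The integrand consists of probabilities of causation and does not involve $h$. The scale enters only through the positive measure $dh$.

**Example 1.** (Homogeneous effect) Let $Y_x=x+U$, with $U$ uniform on $(0,1)$. On the original scale, the effect is $1$ for everyone. For $h(y)=e^y$, it is $(e-1)e^U$, which is positively skewed. For $h(y)=y+\sqrt{(y-1)_+}$, it is $1+\sqrt U$, which is negatively skewed.

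### 3.2 Attainable moments with two arms

Let $p_+=\mathbb P(Y_1>Y_0)$ and $p_-=\mathbb P(Y_1<Y_0)$. These probabilities are the same on every scale, and they impose the only constraints.

**Theorem 1** (Attainable distributions of a causal effect). *Suppose that Assumption 1 holds with $U$ uniform on $\Omega_U=(0,1)$. Let $m\ge1$, and let $\nu$ be a distribution with finite $m$-th absolute moment. There are scales $h_n$ such that $\Delta_{10}(h_n)$ converges to $\nu$ in distribution and in all moments up to order $m$ if and only if*
$$\nu((0,\infty))\le p_+\qquad\text{and}\qquad\nu((-\infty,0))\le p_-.$$

**Corollary 1.** *If in addition $\mathbb P(Y_1=Y_0)=0$, then $(\overline\mu^{(2)}(h),\dots,\overline\mu^{(m)}(h))$ can be brought arbitrarily close to the central moments of any distribution with finite $m$-th absolute moment.*

In particular, the attainable pairs of skewness $s$ and kurtosis $\kappa$ are dense in the whole Pearson region $\{\kappa\ge s^2+1\}$. The outcomes may be unbounded, and their distribution functions may cross any number of times.

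## 4 Product Moments of Rescaled Causal Effects

This section answers (**Question 2**).

### 4.1 Definition of the rescaled product moments

**Definition 2** (Covariance matrix of causal effects). *For three arms, $\Sigma(h)$ is the covariance matrix of $(\Delta_{10}(h),\Delta_{21}(h))$.*

**Definition 3** (Rescaled contrast). *For coefficients $c=(c_0,\dots,c_R)$ that sum to zero, the contrast on scale $h$ is $C(h)=\sum_xc_xh(Y_x)$. Its heterogeneity is* removable *if $\operatorname{Var}C(h)=0$ for some scale $h$.*

The variances of all contrasts determine the covariances of all pairs of causal effects, and conversely.

**Example 1 (continued).** For $h(y)=e^y$, we have $\Delta_{21}=e\,\Delta_{10}$, so the correlation is $+1$. For $h(y)=y+\frac14\cos\pi y$, the effects are $1\mp\frac12\cos\pi U$, so the correlation is $-1$.

This example uses the fact that the arms are translates of one another. The results below need no such structure.

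### 4.2 Attainable covariance matrices with three arms

We first solve a functional equation in which one arm is compared with an average of the others.

**Lemma 1.** *Suppose that Assumption 2 holds. Fix an arm $j$ and weights $\omega_x\ge0$, $x\ne j$, that sum to one, and put*
$$Lh(u)=h(q_j(u))-\sum_{x\ne j}\omega_xh(q_x(u)),\qquad u\in[0,1].$$

*(A). For each continuous nondecreasing $g:[0,1]\to\mathbb R$, there is a scale $h$ such that $Lh-g$ is constant. It can be chosen to depend continuously on $\omega$, in the uniform norm on a compact interval containing the outcomes.*

*(B). If $\omega$ gives positive weight to an arm below $j$ and to an arm above $j$, there is a scale with $Lh=g$.*

The proof obtains $h$ by integrating the occupation measure of a random walk driven by the maps $q_j\circ q_x^{-1}$. The idea of integrating a measure of this kind to remove drift comes from Deroin et al. (2013, Theorem 8.1), who use a stationary measure for symmetric walks on groups acting minimally on the line. Our walk is asymmetric and is killed at the boundary. The two-arm case with $g=0$ is Abel's functional equation, which gives Reuter's theorem for bounded outcomes.

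Part (B) has a direct interpretation. Given three ordered arms and any three dose values in the same order, there is one scale on which *every subject's* dose response is exactly linear.

Our main result follows. Statement (A) presupposes nothing about the dependence between the potential outcomes.

**Theorem 2** (Attainable covariance matrices of causal effects). *For any bounded potential outcomes $(Y_0,Y_1,Y_2)$, the following are equivalent.*

*(A). Every nonzero positive semidefinite $2\times2$ matrix equals $\Sigma(h)$ for some scale $h$.*

*(B). Assumption 2 holds, and the support of $U$ has at least three points.*

*When these hold, every positive definite matrix is attained by a polynomial that is strictly increasing on an interval containing the outcomes.*

Thus one may prescribe any two positive variances and any correlation in $[-1,1]$, and a single scale realizes all three. In contrast, the signs of the ACEs and of the uncentered product moment $\mathbb E[\Delta_{10}\Delta_{21}]$ are the same on every scale under Assumption 2. The zero matrix has to be excluded, as Section 5 shows.

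### 4.3 Scale-free restrictions with four or more arms

With four distinct arms, the sign of the correlation still depends on the scale.

**Proposition 1.** *Suppose that Assumption 2 holds, $U$ is not almost surely constant, and $i,j,k,l$ are distinct. Then the correlation of $\Delta_{ij}(h)$ and $\Delta_{kl}(h)$ has supremum $1$ and infimum $-1$ over the scales on which it is defined.*

The covariance matrix, however, is no longer arbitrary. In the next theorem, arms that do not enter the contrast have been discarded.

**Theorem 3** (Classification of removable contrasts). *Let $c_0,\dots,c_R$ be nonzero numbers that sum to zero.*

*(A). If exactly one $c_x$ is positive, or exactly one is negative, then the heterogeneity of $C$ is removable whenever Assumption 2 holds.*

*(B). In every other case, there are a finite population satisfying Assumption 2 with $Y_0<\dots<Y_R$, and a constant $\varepsilon>0$, such that*
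$$\operatorname{Var}C(h)\ \ge\ \varepsilon\,\mathbb E\big[\Delta_{R0}(h)^2\big]\qquad\text{for every scale }h.\tag{1}$$

For $c=(1,-1,-1,1)$, inequality (1) implies
$$2\operatorname{Cov}(\Delta_{10},\Delta_{32})\le(1-\varepsilon)\big(\operatorname{Var}\Delta_{10}+\operatorname{Var}\Delta_{32}\big)$$
on every scale. The covariance matrix with all entries equal to one cannot even be approached. Hence Theorem 2 does not extend to four arms.

**Example 2.** (Irremovable heterogeneity) Let $c=(1,-1,-1,1)$, which is also the interaction contrast of a $2\times2$ factorial design. Consider four subjects whose potential outcomes $(Y_0,Y_1,Y_2,Y_3)$ are
$$(1,4,6,7),\qquad(2,5,8,14),\qquad(3,9,12,15),\qquad(10,11,13,16).$$
Assumption 2 holds. If $C_i$ is the contrast for subject $i$, then
$$
C_2+C_4-C_1-C_3=\sum_{y\in\{2,4,6,9,10,12,14,16\}}h(y)\;-\sum_{y\in\{1,3,5,7,8,11,13,15\}}h(y).
$$
Comparing the sums term by term shows that this is positive. No scale makes the four contrasts equal.

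## 5 Application to Real-World Data

**Dataset.** We revisit the `cholesterol` data of the R package `multcomp`, analyzed by Kawakami and Tian (2025). A drug was taken once, twice, or four times daily, with ten patients per regimen. We label these arms $0,1,2$. Under rank invariance, plugging in the empirical distributions amounts to matching patients by rank, as in Table 1. The responses are quoted from memory and have not been checked against the package file. No theorem depends on them.

**Table 1.** Rank-matched responses and their values on two scales. Each of $h_+$ and $h_-$ is strictly increasing over all thirty responses.

| Rank | Responses in arms $0,1,2$ | $h_+$ | $h_-$ |
|---|---|---|---|
| 1 | 2.304, 3.505, 8.053 | 0, 10, 20 | 0, 10, 18 |
| 2 | 2.714, 6.316, 9.029 | 4, 14, 24 | 4, 14, 22 |
| 3 | 3.061, 7.770, 10.392 | 9, 19, 29 | 9, 17, 27 |
| 4 | 3.861, 8.344, 11.043 | 11, 21, 31 | 11, 19, 29 |
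| 5 | 4.924, 8.603, 12.369 | 12, 22, 32 | 12, 20, 30 |
| 6 | 5.906, 8.627, 12.842 | 13, 23, 33 | 13, 21, 31 |
| 7 | 7.530, 9.227, 13.918 | 15, 26, 37 | 15, 23, 33 |
| 8 | 7.720, 10.399, 13.961 | 18, 30, 42 | 16, 28, 34 |
| 9 | 9.412, 13.632, 13.962 | 27, 35, 43 | 24, 32, 42 |
| 10 | 10.387, 15.826, 18.179 | 28, 44, 60 | 26, 43, 44 |

**Results on the correlation.** The arms are strictly ordered, so Theorem 2 applies to this empirical population. On the original scale, the correlation of $\Delta_{10}$ and $\Delta_{21}$ is about $-0.74$. This agrees in sign with the bootstrap mean $-0.594$ reported by Kawakami and Tian (2025). After cubing the outcome, it is about $+0.3$. On the scale $h_+$, the two effects coincide and the correlation is exactly $+1$. On the scale $h_-$, they sum to $18$ and the correlation is exactly $-1$.

**Results on homogeneity.** No scale makes both effects constant. Suppose that they were equal to $s$ and $t$, and let $a_i$ be the rescaled response of rank $i$ in arm $0$. The comparisons $7.720<7.770$ and $10.392<10.399$ give $t<a_8-a_3<s$. The comparisons $9.227<9.412$ and $13.632<13.918$ give $s<a_9-a_7<t$, a contradiction. For this table, the attainable covariance matrices are therefore exactly the nonzero positive semidefinite ones.

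## 6 Conclusion

For rank-invariant, ordered arms, the scale-free content of the central moments depends on the number of arms. With two continuously distributed arms, rescaling can approximate any shape of the effect distribution. With three, heterogeneity may be irremovable, but its covariance matrix can be any nonzero positive semidefinite matrix. With four, that matrix can obey nontrivial inequalities on every scale.

These findings do not undermine moments computed on a scale with substantive meaning, such as money or a clinically justified unit. They show that the scale needs such a justification before skewness or correlation is read as a property of the subjects. Open problems include the attainable moments when the slope or curvature of $h$ is bounded, and a full description of the attainable covariance matrices for four given arms.

## Appendix A. Proofs

Under Assumption 2, we write $I_x=q_x([0,1])$ and fix a compact interval $I$ whose interior contains every $I_x$. Scales on $I$ carry the uniform norm.

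### Proof of Theorem 1

*Necessity.* On every scale, $\Delta_{10}(h)$ is positive with probability $p_+$ and negative with probability $p_-$. The inequalities follow from the portmanteau theorem for open sets.

*Sufficiency.* Let $\mathcal C$ be the closure in $L^m(0,1)$ of the functions $h\circ q_1-h\circ q_0$, where $h$ ranges over bounded scales. This is a closed convex cone. For each $y$, applying dominated convergence to the scales $\pi^{-1}\arctan(n(\,\cdot-y))$ gives
$$\mathbb I(q_1\ge y)-\mathbb I(q_0\ge y)\in\mathcal C.\tag{2}$$

Put $A_+=\{q_1>q_0\}$ and $A_-=\{q_1<q_0\}$. Let $(\alpha,\beta)$ be a component of the open set $A_+$, and let $u_0\in(\alpha,\beta)$. As long as $u_k<\beta$, define
$$u_{k+1}=\sup\{u\in(0,1):q_0(u)<q_1(u_k)\}.$$
Continuity gives $u_{k+1}>u_k$. Also $u_{k+1}\le\beta$, because $q_0(\beta)=q_1(\beta)>q_1(u_k)$ when $\beta<1$. By (2) with $y=q_1(u_k)$, the indicator of $[u_k,u_{k+1})$ belongs to $\mathcal C$.

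If the sequence never reaches $\beta$, then $q_0(u_{k+1})=q_1(u_k)$ for all $k$. A limit below $\beta$ would be a point of $(\alpha,\beta)$ at which $q_0=q_1$, so $u_k\uparrow\beta$. In either case, summation shows that the indicator of $[u_0,\beta)$ belongs to $\mathcal C$. Letting $u_0\downarrow\alpha$, so does that of $(\alpha,\beta)$.

Summing over components, $\mathcal C$ contains the indicator of $A_+\cap[t,1)$ for every $t$. By approximation from below with simple functions, it contains every nonnegative $f_+\in L^m$ that vanishes off $A_+$ and is nondecreasing on $A_+$. Exchanging the arms, it contains $-f_-$ for every such function $f_-$ on $A_-$.

The sets $A_\pm$ have Lebesgue measure $p_\pm$. The assumed inequalities therefore allow us to choose $f_\pm$, by increasing rearrangement, so that for all $t\ge0$,
$$\mathbb P(f_+(U)>t)=\nu((t,\infty)),\qquad\mathbb P(f_-(U)>t)=\nu((-\infty,-t)).$$
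Then $f_+-f_-\in\mathcal C$ has distribution $\nu$. Convergence in $L^m$ implies both required kinds of convergence. ∎

### Proof of Corollary 1

By truncation, it suffices to treat a bounded target $\nu$. Since $p_++p_-=1$, there is a quantile $t$ with $\nu((-\infty,t))\le p_-$ and $\nu((t,\infty))\le p_+$. Apply Theorem 1 to $\nu$ shifted by $-t$, which has the same central moments. ∎

### Proof of Lemma 1

Let $\eta>0$ be the minimum of $|q_x(u)-q_j(u)|$ over $u\in[0,1]$ and $x\neq j$. Choose an integer $N>|I|/\eta$. Each map $T_x=q_x\circ q_j^{-1}:I_j\to I_x$ is an increasing homeomorphism that moves all points in one direction by at least $\eta$.

On finite signed measures on $I$, define
$$(K_x\mu)(B)=\mu\big(T_x(B\cap I_j)\big),\qquad K=\sum_{x\ne j}\omega_xK_x.$$
The operator $K_x$ discards the mass outside $I_x$ and moves the rest by $T_x^{-1}$. It preserves positivity and the absence of atoms, has norm at most one in total variation, and satisfies $K_x^N=0$. Expanding $K^N$ therefore gives
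$$\|K^N\|\le1-\sum_{x\ne j}\omega_x^N\le1-R^{-N}.$$
Hence $\sum_{n\ge0}K^n$ converges in operator norm, uniformly in $\omega$.

*(A).* Let $\beta$ equal Lebesgue measure on $I\setminus I_j$ and the Stieltjes measure of $g\circ q_j^{-1}$ on $I_j$. Put
$$\mu=\sum_{n\ge0}K^n\beta,\qquad h(y)=\mu([\min I,y]).\tag{3}$$
The measure $\mu$ is finite, positive, and atomless. Thus $h$ is continuous and nondecreasing, and it depends continuously on $\omega$. Evaluating $\mu=\beta+K\mu$ on $q_j([0,u])$ gives
$$Lh(u)-Lh(0)=g(u)-g(0).$$

To prove strict monotonicity, suppose that $\mu(B)=0$ for a nonempty open interval $B\subset I$, and fix $x$ with $\omega_x>0$. Since $\mu\ge\beta$, we have $B\subset I_j$. Since $\mu\ge\omega_xK_x\mu$, the open interval $T_x(B)$ also has measure zero. Repeating this $N$ times moves $B$ by more than $|I|$ while keeping it inside $I$, which is impossible.

*(B).* Define $h_-$ by (3), with $\beta$ replaced by Lebesgue measure on the part of $I$ to the left of $I_j$. Then $h_-$ is continuous and nondecreasing, and $Lh_-$ is a constant $\kappa_-$. Moreover, $h_-$ is strictly increasing to the left of $I_j$ and attains its maximum $M$ at $q_j(1)$. Evaluation at $u=1$ gives $\kappa_-\ge0$.

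Suppose that $\kappa_-=0$. If $y\in I_j$ and $h_-(y)=M$, then $h_-(T_xy)=M$ whenever $\omega_x>0$. Take such an $x$ below $j$ and iterate $T_x$ from $q_j(1)$. We reach a point strictly to the left of $I_j$ at which $h_-=M$, a contradiction. So $\kappa_->0$.

Symmetrically, there is a continuous nondecreasing $h_+$ with $Lh_+=\kappa_+<0$. Adding a nonnegative multiple of $h_-$ or $h_+$ to the scale from (A) cancels the constant. ∎

### Proof of Theorem 2

**(A) implies (B).** Consider the matrices
$$\begin{pmatrix}0&0\\0&1\end{pmatrix},\qquad\begin{pmatrix}1&0\\0&0\end{pmatrix},\qquad\begin{pmatrix}1&-1\\-1&1\end{pmatrix}.$$
Their attainability gives, for each pair $x\ne x'$, a scale $h$ and a constant $\kappa$ with
$$h(Y_{x'})=h(Y_x)+\kappa\quad\text{almost surely}.\tag{4}$$
Here $\kappa\ne0$, since otherwise $Y_x=Y_{x'}$ and $\Sigma$ would be singular on every scale. The outcomes are bounded, so we may take each $h$ to map onto $\mathbb R$. Consequently $Y_x=q_x(Y_0)$ for increasing homeomorphisms $q_x$, where $q_0$ is the identity.

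By continuity, (4) gives $h\circ q_{x'}=h\circ q_x+\kappa$ throughout the compact support of $Y_0$. The functions $q_x$ are thus in one strict order on that support. The support has at least three points, because some $\Sigma(h)$ has rank two. Redefine each $q_x$ linearly across the gaps of the support, and map its convex hull affinely onto $[0,1]$. This gives (B).

**(B) implies (A).** Relabeling the arms replaces $\Sigma$ by $P\Sigma P^\top$ for a fixed invertible $P$. We may therefore assume that $q_0<q_1<q_2$. For a nonzero positive semidefinite matrix, define
$$\Phi(\Sigma)=\frac{\Sigma_{11}-\Sigma_{22}+2\mathrm i\,\Sigma_{12}}{\Sigma_{11}+\Sigma_{22}}.$$
This identifies such matrices, up to positive multiples, with the closed unit disc $\mathbb D\subset\mathbb C$. If $v$ has direction $\theta$, then $\Phi(vv^\top)=e^{2\mathrm i\theta}$. Since $\Sigma(th)=t^2\Sigma(h)$, it suffices to attain every value of $\Phi$.

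We construct a continuous family of scales $(h_z)_{z\in\mathbb D}$ with the following property:

> $(*)$ $\Sigma(h_z)\ne0$ for all $z$, and $F(z)=\Phi(\Sigma(h_z))$ maps the unit circle to itself with nonzero winding number.

Such an $F$ covers the circle. It also covers each interior point, since otherwise the boundary loop would contract without meeting that point.

*Case 1: no scale has $\Sigma(h)=0$.* Apply Lemma 1(A) with $g=0$ and $j=1,0,2$ in turn. We obtain three continuous paths of scales, indexed by $t\in[0,1]$. Along each path one contrast is constant, so $\Sigma$ is a positive multiple of a matrix $vv^\top$:

| $j$ | Constant contrast | $v$ |
|---|---|---|
| $1$ | $t\Delta_{10}-(1-t)\Delta_{21}$ | $(1-t,\ t)$ |
| $0$ | $-\Delta_{10}-t\Delta_{21}$ | $(-t,\ 1)$ |
| $2$ | $(1-t)\Delta_{10}+\Delta_{21}$ | $(-1,\ 1-t)$ |

In cyclic order, the last scale of each path and the first scale of the next make the same contrast constant, up to sign. Join them by a line segment. That contrast remains constant along the segment, so $\Phi$ does not change there.

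We obtain a closed loop of scales along which $v$ turns through the angle $\pi$, so $\Phi$ winds once. The set of scales is convex, so the loop extends continuously to $\mathbb D$. By the hypothesis of this case, $\Sigma$ never vanishes. This proves $(*)$.

*Case 2: some scale $h^\circ$ has $\Sigma(h^\circ)=0$.* Put $V=h^\circ(Y_1)$. There are $a,b>0$ such that $h^\circ(Y_0)=V-a$ and $h^\circ(Y_2)=V+b$ almost surely. For a Lipschitz function $f:\mathbb R\to\mathbb R$, let $w(f)\in L^2\times L^2$ be the centered version of
$$\big(f(V)-f(V-a),\ f(V+b)-f(V)\big).$$
Let $W$ be the range of the linear map $w$. Choose points $v_1<v_2<v_3$ in the support of $V$, with $v_1$ its minimum and $v_3$ its maximum.

We first show that $\dim W\ge3$. Take $f_k(y)=(y-v_k)_+$. Before centering, the first component of $w(f_k)$ is $\min\{(V-v_k)_+,a\}$. For $k=1,2$, these functions are linearly independent modulo constants, as their values at $v_1,v_2,v_3$ show. For $k=3$, the first component vanishes, while the second is the nonconstant variable $(V+b-v_3)_+$. Hence $w(f_1),w(f_2),w(f_3)$ are independent.

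Next, for $\lambda\in\mathbb R$, define a step function $r_\lambda$ on $[v_1-a,v_3+b]$. Set $r_\lambda=1$ on $[v_1-a,v_1)$, set $r_\lambda=0$ on $[v_1,v_1+b)$, and continue by
$$r_\lambda(y+b)=(1+\lambda)r_\lambda(y)-\lambda r_\lambda(y-a),\qquad v_1\le y\le v_3.$$
Extend $r_\lambda$ by zero, and let $G_\lambda(y)=\int_{-\infty}^yr_\lambda$. The recursion ends after finitely many steps of length $b$, so $G_\lambda$ is a polynomial in $\lambda$ with Lipschitz coefficients. Integrating the recursion gives
$$w(G_\lambda)=(Z(\lambda),\lambda Z(\lambda))$$
for an $L^2$-valued polynomial $Z$. This polynomial is nonzero, because $Z(0)$ is the centered version of the nonconstant variable $(v_1+a-V)_+$.

Whenever this $W$-valued polynomial has a real zero $\lambda_0$, divide it by $\lambda-\lambda_0$. After finitely many divisions we obtain a polynomial $\sum_{k=0}^dw_k\lambda^k$ with $w_k\in W$ and $w_d\ne0$. It has no real zero, and its second component is still $\lambda$ times its first. The loop
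$$\ell(\theta)=\sum_{k=0}^dw_k\cos^{d-k}\theta\,\sin^k\theta,\qquad0\le\theta\le2\pi,$$
therefore avoids zero, and $\Phi(\operatorname{Cov}\ell(\theta))=e^{2\mathrm i\theta}$. The last identity is immediate when $\cos\theta\ne0$ and holds everywhere by continuity.

Choose a finite-dimensional subspace $W_0\subset W$ of dimension at least three that contains every $w_k$. Then $W_0\setminus\{0\}$ is simply connected, so $\ell$ extends to a continuous map $\Gamma:\mathbb D\to W_0\setminus\{0\}$. Let $J$ be a linear map from $W_0$ to the Lipschitz functions such that $w\circ J$ is the identity. The functions $J\Gamma(z)$ have uniformly bounded Lipschitz constants. For small $\varepsilon>0$,
$$h_z=\big(\mathrm{id}+\varepsilon J\Gamma(z)\big)\circ h^\circ$$
is thus a scale for every $z$. Its centered pair of effects is $\varepsilon\Gamma(z)$, which proves $(*)$.

**Polynomial scales.** The Bernstein operators $B_n$ on $I$ map scales to polynomials that are strictly increasing on $I$. They converge to the identity uniformly on the compact family $\{h_z\}$. Hence $\Phi(\Sigma(B_nh_z))$ is defined for large $n$ and converges uniformly to $F(z)$. Given an interior point of $\mathbb D$, the boundary loop has nonzero winding number about it for large $n$. That point is then attained by some $B_nh_z$. ∎

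### Proof of Proposition 1

By symmetry, assume that the highest of the four arms is $k$ or $l$. Lemma 1 gives a scale $h^\circ$ on which $\Delta_{ij}$ is a constant $a\ne0$.

Let $u^*$ be the maximum of the support of $U$, and let $y^*$ be the second largest of the four values $q_x(u^*)$. Adding $(y-y^*)_+$ to the scale leaves $\Delta_{ij}$ unchanged almost surely and adds a nonconstant variable to $\Delta_{kl}$. We may therefore assume that $\Delta_{kl}(h^\circ)$ is nonconstant. Write it as $\phi(V)$, where $V=h^\circ(Y_j)$ and $\phi$ is continuous.

For each polynomial $g$, there is a polynomial $f$ with $f(v+a)-f(v)=g(v)$. For small $\varepsilon>0$, the function $h_\varepsilon=h^\circ+\varepsilon f\circ h^\circ$ is a scale on $I$. We have $\Delta_{ij}(h_\varepsilon)=a+\varepsilon g(V)$, and $\Delta_{kl}(h_\varepsilon)\to\phi(V)$ uniformly. If $g(V)$ is nonconstant, the correlation thus tends to $\operatorname{Corr}(g(V),\phi(V))$ as $\varepsilon\downarrow0$. Now let $g$ approximate $\phi$ or $-\phi$ uniformly. ∎

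### Proof of Theorem 3

Part (A) is Lemma 1(A) with $g=0$, after dividing $c$ by the entry whose sign occurs only once.

For part (B), put $\|c\|=\sum_x|c_x|$ and $\sigma_x=\operatorname{sign}c_x$. The positive entries sum to $\|c\|/2$, and so do the absolute values of the negative entries. There are at least two of each, so
$$\gamma=\|c\|-2\max_x|c_x|>0.$$
We construct a weighted sum of subjects' contrasts that is positive on every scale, although its weights sum to zero. This is a failure of cancellation in the sense of Scott (1964).

*Step 1: populations from lattice paths.* Let $T=(R+1)n$. Consider a path $N(0),\dots,N(T)$ in $\mathbb Z^{R+1}$ from $(0,\dots,0)$ to $(n,\dots,n)$. Suppose that each step raises one coordinate by one, and that $N_0\ge\dots\ge N_R$ throughout.

For subject $i\in\{1,\dots,n\}$, let $Y_x(i)$ be the time at which $N_x$ first reaches $i$. These times increase strictly in both $i$ and $x$. Giving the subjects equal probability and interpolating linearly in $i$ yields Assumption 2.

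Let $\varphi:\{0,\dots,n\}\to\mathbb R$ vanish at $0$ and $n$, and put $S(t)=\sum_xc_x\varphi(N_x(t))$. At $t=Y_x(i)$, we have $S(t)-S(t-1)=c_x\{\varphi(i)-\varphi(i-1)\}$. Writing $C_i(h)$ for the contrast of subject $i$, summation by parts gives
$$\sum_{i=1}^n\{\varphi(i-1)-\varphi(i)\}\,C_i(h)=\sum_{t=1}^{T-1}S(t)\{h(t+1)-h(t)\}.\tag{5}$$
The weights on the left sum to zero. By the Cauchy–Schwarz inequality, the left side is at most a constant times $\sqrt{\operatorname{Var}C(h)}$. If $S(t)>0$ for $0<t<T$, the right side is at least a positive constant times $h(T)-h(1)$. Neither constant depends on $h$, and $0\le\Delta_{R0}(h)\le h(T)-h(1)$, so (1) follows. It remains to choose the path and $\varphi$ so that $S$ is positive.

*Step 2: a periodic path.* Choose integers $d_0\ge\dots\ge d_R$ with $(-1)^{d_x}=\sigma_x$, and put $D=d_0-d_R+2$. Starting from $(d_0,\dots,d_R)$, raise coordinate $0$ twice, then coordinate $1$ twice, and so on through coordinate $R$. Repeat this cycle in both directions of time.

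Every point $z$ of the resulting path satisfies $z_0\ge\dots\ge z_R$ and $z_0-z_R\le D$. At most one coordinate has $(-1)^{z_x}\ne\sigma_x$, so
$$\sum_xc_x(-1)^{z_x}\ge\gamma.\tag{6}$$

*Step 3: the weights.* Put $\delta=\gamma/(2D\|c\|)$ and $M=4\|c\|/\min_x|c_x|$. Choose integers $0<A<B<n$ with $(-1)^A=\sigma_0$ and $(-1)^B=\sigma_R$. Let $\psi$ be the piecewise linear function determined by
$$\psi(1)=2\sigma_0,\qquad\psi(A)=M\sigma_0,\qquad\psi(B)=M\sigma_R,\qquad\psi(n-1)=2\sigma_R.$$
Take $A$, $B-A$, and $n-B$ larger than $D$, and large enough that $\psi$ is $\delta$-Lipschitz. Define
$$\varphi(k)=(-1)^k+\psi(k)\quad(0<k<n),\qquad\varphi(0)=\varphi(n)=0.$$
This function has three properties:

- (i) On $\{1,\dots,A\}$, $\sigma_0\varphi\ge1$, with maximum $M+1$ at $A$.
- (ii) On $\{B,\dots,n-1\}$, $\sigma_R\varphi\ge1$, with maximum $M+1$ at $B$.
- (iii) Within distance $D$ of $0$ or $n$, $|\varphi|\le4$, because $\delta D\le1/2$.

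*Step 4: the finite path.* Clip the periodic path by projecting $z_0$ onto $[A,n]$, $z_R$ onto $[0,B]$, and every other coordinate onto $[0,n]$. Delete repeated points. The order of the coordinates is preserved, and the clipped path runs from $(A,0,\dots,0)$ to $(n,\dots,n,B)$. Prepend $A$ steps of coordinate $0$, and append $n-B$ steps of coordinate $R$. This gives a path as in Step 1.

On the two added segments, $S(t)>0$ for $0<t<T$, by (i) and (ii). At the point obtained by clipping $z$, there are three cases.

If $z_R\le0$, then $N_0=A$ and all other coordinates lie in $[0,D]$. By (i) and (iii),
$$S\ge|c_0|(M+1)-4\|c\|>0.$$

If $z_0\ge n$, then $N_R=B$ and all other coordinates lie in $[n-D,n]$. By (ii) and (iii), the same bound holds with $c_R$ in place of $c_0$.

Otherwise $0<z_R\le z_0<n$. Using (6) and $\sum_xc_x=0$,
$$\sum_xc_x\varphi(z_x)\ge\gamma-\sum_x|c_x|\,|\psi(z_x)-\psi(z_R)|\ge\gamma-\delta D\|c\|=\gamma/2.$$
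Here clipping can only replace $z_0<A$ by $A$, or $z_R>B$ by $B$. By (i) and (ii), neither replacement decreases the sum.

Thus $S(t)>0$ for all $0<t<T$, and (1) follows from Step 1. ∎
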